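# DIRECT: Minimax-Optimal Information Directed Exploration for Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) explores by trading regret against information about a learning target. In tabular reinforcement learning, its known prior-free guarantees are polynomially worse than the minimax rate. We show that the choice of target causes this gap. IDS is polynomially suboptimal when its target is the environment, the optimal action-value function, or the optimal policy. We instead direct exploration toward one unobserved trajectory of the optimal policy. With $S$ states, $A$ actions, horizon $H$ and step-dependent dynamics, the resulting algorithm, DIRECT (**D**emonstration **I**nformation di**RECT**ed sampling), has Bayesian regret at most
$$7\sqrt{SAH^3K\,\log(6S^2AH)\,\log(H+2)}$$
after $K$ episodes. The bound holds for every prior and every $K$, has no lower-order term, and matches the minimax lower bound up to logarithms. A regularized variant attains the same bound in polynomial time, given a posterior sampler. The proof uses no confidence sets. It rests on an exchange identity between the learner's trajectory and the optimal one.

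## 1 Introduction

An agent in an unknown environment can learn many things, and few of them help it collect reward. Posterior sampling for reinforcement learning (PSRL) decides what to explore by acting optimally in a randomly drawn model (Osband et al., 2013). IDS makes the decision explicit. It selects a *learning target* and minimizes squared expected regret per unit of information about that target (Russo & Van Roy, 2018; Lu et al., 2023). In a bandit with $A$ arms, targeting the optimal arm gives regret $O(\sqrt{AK\log A})$ for every prior, which is nearly minimax optimal.

No comparable theorem is known for IDS in Markov decision processes (MDPs), where the minimax rate is $\sqrt{SAH^3K}$. Hao & Lattimore (2022) obtained $\tilde O(\sqrt{S^3A^2H^4K})$ by targeting the environment. With a compressed surrogate environment, which is not efficiently computable, they obtained $\tilde O(\sqrt{S^2A^2H^4K})$. They conjectured that the second algorithm is minimax optimal up to a lower-order term.

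Chakraborty et al. (2023) argued that information about the environment is both hard to compute and poorly directed. Their STEERING algorithm replaces it with a Stein discrepancy between transition kernels, but its stated general bound remains $\tilde O(\sqrt{S^3A^2H^4K})$. This leaves the following question.

*Is there a learning target for which IDS attains the minimax regret under every prior, and can that rate be reached with polynomial computation?*

We answer yes to both parts. Our target is a **demonstration**: a single trajectory of the optimal policy in the true MDP. The learner never sees this trajectory and only tries to predict it. Parts of the environment that have no bearing on the demonstration offer no incentive to explore.

**Contributions.**

▷ We prove that IDS with each of the three classical targets is polynomially suboptimal, for arbitrarily large $K$ (Theorem 2.1).

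▷ We introduce the demonstration information gain and show that it dominates a closed-form discrepancy between two transition kernels (Proposition 3.1).

▷ We prove that IDS with either quantity is minimax optimal up to logarithms, for all priors and with no lower-order term (Theorem 4.3). The bound improves when rewards are sparse (Corollary 4.4).

▷ We obtain the same guarantee in polynomial time from a posterior sampler (Theorem 4.7).

| Algorithm | Prior | Bayesian regret, omitting logarithms |
|---|---|---|
| Vanilla IDS (Hao & Lattimore, 2022) | independent across steps | $\sqrt{S^3A^2H^4K}$ |
| Surrogate IDS (Hao & Lattimore, 2022) | independent across steps | $\sqrt{S^2A^2H^4K}$ |
| STEERING (Chakraborty et al., 2023) | on time-homogeneous MDPs | $\sqrt{S^3A^2H^4K}$ |
| PSRL (Goo & Hong, 2026) | any | $\sqrt{SAH^3K}+S^2AH^2$ |
| **DIRECT** | **any** | $\sqrt{SAH^3K}$ |
| Lower bound (Domingues et al., 2021) | worst case | $\sqrt{SAH^3K}$ for $K\ge SAH$ |

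Appendix A discusses earlier work and the sources of the ideas we use.

## 2 Problem Formulation

The state space $\mathcal S$ has $S$ elements, the action space $\mathcal A$ has $A\ge2$, and episodes have $H$ steps. We call $x=(h,s,a)$ a *triple* and write $N=SAH$ for the number of triples.

An MDP $M$ assigns to each triple a distribution $P^M(\cdot|x)$ over *outcomes* $y=(b,s')\in\mathcal Y=\{0,1\}\times\mathcal S$. Here $b$ is the reward and $s'$ is the next state. Binary rewards lose no generality, because replacing a reward $r\in[0,1]$ by a Bernoulli$(r)$ draw changes no value function. Initial states are drawn from a known distribution $\rho$.

The true MDP $M$ is drawn from a known prior, on which we make no assumption. In particular, the prior may correlate different triples or be supported on time-homogeneous MDPs.

**Value Function and Bayesian Regret.** Let $V^M_\pi$ be the expected total reward of policy $\pi$ in $M$. Let $Q^*$ and $\pi^*$ be the optimal action-value function and optimal policy of $M$, computed by backward induction with fixed tie-breaking.

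In episode $k$ the learner plays a possibly randomized policy $\pi_k$ and observes a trajectory $\tau_k$. The history $\mathcal F_k$ contains the earlier trajectories and any randomness used to select $\pi_1,\dots,\pi_k$. A subscript $k$ denotes conditioning on $\mathcal F_k$. Define
$$\Delta_k(\pi)=\mathbb E_k\big[V^M_{\pi^*}-V^M_\pi\big],\qquad \mathfrak{BR}_K=\mathbb E\sum_{k=1}^K\Delta_k(\pi_k).$$

**Information Directed Sampling.** Let $I_k^\pi(\theta;\tau)$ be the posterior mutual information between a target $\theta$ and the trajectory $\tau$ produced by $\pi$. IDS with target $\theta$ plays
$$\pi_k\in\arg\min_\pi\ \frac{\Delta_k(\pi)^2}{I^\pi_k(\theta;\tau)}.\tag{1}$$
Throughout, $0/0=0$ and logarithms are natural.

### 2.1 Limitations of IDS

**(L1) The classical targets misdirect exploration.** A sharper analysis cannot make them optimal.

**Theorem 2.1.** *Let $S$ be even, $SA\ge192$, $H\ge2\lceil\log_AS\rceil+2$ and $K\ge S^3A^2$. For each target below there is a prior, with known rewards and independent steps, under which (1) satisfies*
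$$\mathfrak{BR}_K\ \ge\ \frac{H}{550}\times\begin{cases}\sqrt{S^3A^2K}&\text{if }\theta=M,\\ \sqrt{S^2A^2K}&\text{if }\theta=Q^*,\\ \sqrt{S^2AK}&\text{if }\theta=\pi^*.\end{cases}$$
*The second bound also holds when $Q^*$ is rounded to multiples of $1/K$.*

The proof is in Appendix C. It uses decoy actions that are known to be suboptimal but reveal something about the target. The first case shows that the dependence on $S$ and $A$ in Hao and Lattimore's bound for vanilla IDS is tight. The second applies to their surrogate IDS whenever the surrogate distinguishes the models in the support of our prior.

**(L2) Computation.** The efficient algorithm of Hao & Lattimore (2022) needs independent steps and targets the whole environment. Their surrogate target requires a grid search.

## 3 Proposed Approach and Algorithm

### 3.1 The Demonstration

Let $\tau^\star$ be a trajectory of $\pi^*$ in $M$. It is drawn once, is never observed, and is conditionally independent of the learner's entire interaction given $M$.

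For each triple $x$, let $\chi_x$ be the outcome that $\tau^\star$ sees at $x$, with $\chi_x=\perp$ if it does not visit $x$. Define $Z_x$ in the same way from the learner's next trajectory $\tau$. Set
$$p_k(x,y)=\mathbb P_k(\chi_x=y),\qquad q^\pi_k(x,y)=\mathbb P^\pi_k(Z_x=y),\qquad y\in\mathcal Y.$$
Omitting an argument means summing over it. For example, $p_k(x)$ is the probability that the demonstration visits $x$. These tables define two transition kernels and a policy:
$$P_k^\star(y|x)=\frac{p_k(x,y)}{p_k(x)},\qquad P_k^\pi(y|x)=\frac{q_k^\pi(x,y)}{q_k^\pi(x)},\qquad \bar\pi_k(a|h,s)=\frac{p_k(h,s,a)}{p_k(h,s)}.$$
Each is taken to be uniform where its denominator vanishes. We call $\bar\pi_k$ the *cloning policy*. It was introduced by Tarbouriech et al. (2023).

### 3.2 Demonstration Information Directed Sampling

Fix $0<\delta\le1/N$. The default value is $\delta=1/N$. The **demonstration information gain** is
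$$\mathbb G_k(\pi)=\sum_x\frac{I_k^\pi(\chi_x;\tau)}{p_k(x)+\delta}.\tag{2}$$

Minimizing $\Delta_k^2/\mathbb G_k$ is an instance of ordinary IDS. To see this, draw a triple $X$ with probability proportional to $1/(p_k(X)+\delta)$, independently of everything else given $\mathcal F_k$. Then $I_k^\pi((X,\chi_X);\tau)$ equals $\mathbb G_k(\pi)$ up to a factor that does not depend on $\pi$. The target in episode $k$ is therefore what the demonstration sees at one randomly queried triple.

### 3.3 A Closed-Form Discrepancy

Write $\mathsf h^2(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$ for the squared Hellinger distance. Define
$$e_k^\pi(x)=p_k(x)\,q_k^\pi(x)\,\mathsf h^2\big(P_k^\star(\cdot|x),P_k^\pi(\cdot|x)\big),\qquad \mathbb D_k(\pi)=\frac14\sum_x\frac{e_k^\pi(x)}{p_k(x)+\delta}.\tag{3}$$
The discrepancy $\mathbb D_k$ compares the dynamics the learner expects to meet with those it expects the optimal policy to meet. Let $\xi_h$ denote the state, action and outcome of $\tau^\star$ at step $h$.

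**Proposition 3.1 (Exchange Inequality).** *For every prior, policy $\pi$, triple $x$ and step $h$,*
$$e_k^\pi(x)\le4I_k^\pi(\chi_x;\tau),\qquad \sum_{s,a}e_k^\pi(h,s,a)\le4I_k^\pi(\xi_h;\tau).$$
*In particular, $\mathbb D_k(\pi)\le\mathbb G_k(\pi)$.*

The proof is in Appendix D. When both trajectories visit $x$, their outcomes there have the same law. The kernels $P_k^\star$ and $P_k^\pi$ can therefore differ only if the two trajectories are dependent.

### 3.4 DIRECT: Proposed Algorithm

Let $g_k$ be either $\mathbb G_k$ or $\mathbb D_k$, and put $\Gamma_k(\pi)=\Delta_k(\pi)^2/g_k(\pi)$.

> **Algorithm 1: DIRECT**
>
> **Input:** the prior, and $\delta$ (default $1/N$).
>
> **For** episodes $k=1,2,\dots$:
> 1. Compute the demonstration table $p_k$ and the cloning policy $\bar\pi_k$.
> 2. Select $\pi_k$ by minimizing $\Gamma_k$. Any policy with $\Gamma_k(\pi_k)\le\Gamma_k(\bar\pi_k)$ is acceptable.
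> 3. Run $\pi_k$ for one episode and update the posterior.

The algorithm does not need to know $K$.

## 4 Regret Analysis

Following Russo & Van Roy (2016), the Cauchy–Schwarz inequality gives, whenever the ratios are finite,
$$\mathfrak{BR}_K\le\sqrt{\mathbb E\sum_{k=1}^K\Gamma_k(\pi_k)}\ \sqrt{\mathbb E\sum_{k=1}^Kg_k(\pi_k)}.\tag{4}$$
We bound the two factors separately. Suppose that rewards vanish outside a fixed set of $B\ge1$ steps; the choice $B=H$ is always valid. Let $v_k=\mathbb E_kV^M_{\pi^*}$.

**Lemma 4.1 (Information Ratio).** *Let $C_k=8B^2N\delta+\min\{32B^2,\,648Bv_k\}$. Every Markov policy $\pi$ satisfies*
$$\Delta_k(\pi)\le\sqrt{C_k\,\mathbb D_k(\pi)}+B\sum_{h,s}p_k(h,s)\,\mathrm{TV}\big(\bar\pi_k(\cdot|h,s),\pi(\cdot|h,s)\big).$$
*In particular, $\Gamma_k(\bar\pi_k)\le C_k\le40H^2$ for either choice of $g_k$.*

**Lemma 4.2 (Total Information Gain).** *For every learner and every $K$,*
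$$\mathbb E\sum_{k=1}^K\mathbb G_k(\pi_k)\le\min\Big\{\frac1\delta\sum_xI(\chi_x;M),\ \ N\log\frac{6S}\delta\,\log\Big(2+\frac H{N\delta}\Big)\Big\}.$$

The proofs are in Appendices E and F. To state the main result, write
$$\ell=\log(6S^2AH)\log(H+2),\qquad \mathcal I=\sum_xI(\chi_x;M).$$

**Theorem 4.3 (Minimax Regret).** *For every prior and every $K\ge1$, Algorithm 1 with $\delta=1/N$ satisfies*
$$\mathfrak{BR}_K\le7\sqrt{SAH^3K\,\min\{\ell,\mathcal I\}}.$$

Appendix G proves this theorem and the next three results.

**Remark 1 (Proof Sketch).** In the MDP with kernel $P_k^\star$, the cloning policy has value exactly $v_k$. In the MDP with kernel $P_k^{\bar\pi_k}$, it has exactly its posterior expected value. Its regret is thus the difference between the values of one policy in two known MDPs. We compare these MDPs over whole trajectories, and Proposition 3.1 converts their distance into information. No value function is estimated, so no union bound over value functions is needed.

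**Remark 2 (Optimality).** Domingues et al. (2021) prove a lower bound of order $\sqrt{SAH^3K}$ when $S\ge6$, $K\ge SAH$ and $H$ exceeds a constant multiple of $1+\log_AS$. Their proof averages over a finite family of MDPs, so it applies to Bayesian regret. Theorem 4.3 matches it up to $O(\sqrt\ell)$ throughout this range. By comparison, the PSRL bound of Goo & Hong (2026) matches it once $K\gtrsim S^3AH$. The term $\mathcal I$ captures the benefit of an informative prior and vanishes when $M$ is known.

**Corollary 4.4 (Sparse Rewards).** *Let $\bar v=\mathbb EV^M_{\pi^*}>0$. Algorithm 1 with $\delta=\bar v/(BN)$ satisfies*
$$\mathfrak{BR}_K\le26\sqrt{\bar v\,B\,SAH\,K}\ \log\big(6S^2AHB/\bar v\big).$$

For a task rewarded only at its last step, this is $\tilde O(\sqrt{\bar v\,SAHK})$, where $\bar v$ is the prior mean of the optimal success probability.

**Corollary 4.5 (Worst-Case Regret).** *For all $S,A,H,K$, some learner has expected regret at most $7\sqrt{SAH^3K\ell}$ in every MDP.*

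**A fixed target.** The weights in (2) serve only to obtain the right power of $H$. A target that depends on neither the prior nor the history already gives the optimal dependence on $S$, $A$ and $K$, up to a logarithm.

**Theorem 4.6.** *Let $\xi=(J,\xi_J)$, where the step $J$ is uniform and independent of everything else. For every prior and every $K$, IDS (1) with target $\xi$ satisfies*
$$\mathfrak{BR}_K\le2\sqrt{SAH^4K\log(2S^2A)}.$$

**Regularized DIRECT.** A posterior sampler lets us *simulate* a demonstration: draw an MDP, solve it, and run its optimal policy in it.

Define the *sampled cloning policy* $\tilde\pi_k$ as follows. At step $h$ in state $s$, simulate up to $t_k=\lceil\sqrt{SHk}\rceil$ fresh demonstrations. Copy the action of the first one that is in state $s$ at step $h$. If there is none, play a fixed action.

Given a policy class $\Pi_k$, regularized DIRECT solves
$$\max_{\pi\in\Pi_k}\ \mathbb E_kV^M_\pi+\lambda\,\mathbb D_k(\pi),\qquad \lambda=\sqrt{10H^2K/(N\ell)},\quad\delta=1/N.\tag{5}$$

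**Theorem 4.7 (Regularized Regret and Tractability).** *Suppose that $\Pi_k$ contains $\tilde\pi_k$ and that (5) is solved with expected additive error at most $1/(2K)$. Then $\mathfrak{BR}_K\le7\sqrt{SAH^3K\ell}$ for every prior. Given a posterior sampler, this takes time polynomial in $S,A,H,K$ in each of the following cases.*

1. *The prior is arbitrary, and $\Pi_k$ is a polynomially long list of efficiently executable policies that includes $\tilde\pi_k$. The list $\{\tilde\pi_k\}$ is allowed.*
2. *The prior is independent across steps, and $\Pi_k$ contains all policies. In this case (5) is dynamic programming in the posterior mean MDP $\bar P_k=\mathbb E_kP^M$, with exploration bonus*
$$\frac\lambda4\cdot\frac{p_k(x)}{p_k(x)+\delta}\ \mathsf h^2\big(P_k^\star(\cdot|x),\bar P_k(\cdot|x)\big).$$

The proof is in Appendix H.

## 5 Conclusions

In tabular MDPs, IDS is minimax optimal up to logarithms when it seeks information about one optimal trajectory. It is polynomially suboptimal when it seeks the environment, the optimal action values, or the optimal policy.

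Three limitations remain. We do not claim that the logarithmic factor is optimal. For time-homogeneous MDPs, the setting of Chakraborty et al. (2023), our bound improves their general bound by a factor $S\sqrt{AH}$ but remains $\sqrt H$ above the minimax rate of that smaller class. Finally, our computational results assume a posterior sampler, and for correlated priors they optimize over a list of policies only.

# Appendix

## A Detailed Context of Related Works

**Minimax regret.** Optimistic algorithms attain the minimax rate for large $K$ (Azar et al., 2017). Zhang et al. (2024) attain it for every $K$, with logarithmic factors that depend on $K$, and Zamir et al. (2026) study the remaining logarithmic gap. The rate itself was therefore known to be achievable. Our contribution is that IDS achieves it. Corollary 4.5 also gives a short nonconstructive proof of a bound for all $K$ with no $\log K$ factor.

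**Posterior sampling.** Moradipari et al. (2023) correct the surrogate construction of Hao & Lattimore (2022) and analyze PSRL under regularity conditions, with a prior-dependent additive term. Goo & Hong (2026) treat arbitrary priors using confidence sets. Tarbouriech et al. (2023) define the probabilities $p_k(x)$ and the cloning policy. Their regret analysis assumes independent reward priors and transitions that are known or independent Dirichlet.

**Information directed sampling.** Lu & Van Roy (2019) give information-theoretic bounds for Dirichlet priors. Learning targets are developed by Lu et al. (2023) and Arumugam & Van Roy (2022). The additive objective (5) and its solution by dynamic programming follow Hao & Lattimore (2022). Using a closed-form discrepancy between kernels in place of information follows Chakraborty et al. (2023), although we use none of their results.

**Techniques.** Coordinate-wise entropies and non-Shannon potentials appear in the bandit analyses of Bubeck & Sellke (2020) and Lattimore & Szepesvári (2019). The latter also pass from Bayesian to worst-case regret by duality. Replacing a process by a Markov chain with the same one-step marginals goes back to Derman & Strauch (1966). Lemma B.1 is a variant of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021). Its use of triangular discrimination for small returns follows Foster & Krishnamurthy (2021). We know of no earlier use of Proposition 3.1.

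## B Preliminaries: Comparing Two Random Walks

For probability vectors, $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. Let $\nu$ be the joint law of a pair $(U,U')$, and let $\nu'$ be the product of its marginals. By data processing, any disjoint events $E_i$ determined by the pair satisfy
$$\sum_i\Big(\sqrt{\nu(E_i)}-\sqrt{\nu'(E_i)}\Big)^2\le I(U;U').\tag{6}$$

Now consider a finite, rooted, directed acyclic multigraph. A *walk* assigns to each nonterminal node a distribution over its outgoing edges. It starts at the root and runs until it reaches a terminal node.

**Lemma B.1.** *Let $\mathsf P,\mathsf Q$ be walks that visit node $z$ with probabilities $p(z),q(z)$. Let $\mathrm{TV}(z)$ and $\mathsf h(z)$ be the distances between their edge distributions at $z$. For a set $\mathcal R$ of nonterminal nodes, define the sums over nonterminal nodes*
$$T=\sum_{z\in\mathcal R}\min\{p(z),q(z)\}\,\mathrm{TV}(z),\qquad W=\sum_{z\notin\mathcal R}\min\{p(z),q(z)\}\,\mathsf h^2(z).$$
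*Then every function $F$ from complete paths to $[0,1]$ satisfies*
$$\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F\le T+\min\big\{2,\ 9\sqrt{\mathbb E_{\mathsf P}F}\big\}\sqrt W.$$

*Proof.* **Step 1: the case $\mathcal R=\emptyset$.** Let
$$\Lambda(\mathsf P,\mathsf Q)=\sum_\omega\frac{(\mathsf P(\omega)-\mathsf Q(\omega))^2}{\mathsf P(\omega)+\mathsf Q(\omega)},$$
where the sum runs over complete paths. We claim that $\Lambda\le8W$.

For a path prefix $\omega$, let $\mathsf P(\omega),\mathsf Q(\omega)$ be its probabilities and put $\psi(\omega)=(\sqrt{\mathsf P(\omega)}-\sqrt{\mathsf Q(\omega)})^2$. Call $\omega$ *balanced* if neither probability exceeds 16 times the other. Grow a tree from the empty prefix by expanding every balanced, incomplete prefix into its one-edge extensions.

If $\omega$ ends at $z$, the values of $\psi$ on its extensions sum to
$$\psi(\omega)+\sqrt{\mathsf P(\omega)\mathsf Q(\omega)}\,\mathsf h^2(z).$$
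For balanced $\omega$, the square root is at most $4\min\{\mathsf P(\omega),\mathsf Q(\omega)\}$. Distinct prefixes ending at $z$ are disjoint events, so these minima sum to at most $\min\{p(z),q(z)\}$. Since $\psi$ vanishes on the empty prefix,
$$\sum_{\text{leaves }\omega}\psi(\omega)\le4W.$$

A leaf that is a complete path contributes at most $2\psi(\omega)$ to $\Lambda$, because $(\sqrt a+\sqrt b)^2\le2(a+b)$. Every other leaf is unbalanced. Let $a$ be the larger of its two probabilities. Its complete extensions contribute at most $\mathsf P(\omega)+\mathsf Q(\omega)\le\frac{17}{16}a$, whereas $\psi(\omega)\ge\frac9{16}a$. This contribution is again at most $2\psi(\omega)$, which proves the claim.

**Step 2: killing the walks on $\mathcal R$.** At each $z\in\mathcal R$, replace both edge distributions by their pointwise minimum, and send the missing mass $\mathrm{TV}(z)$ to a new terminal node. Paths ending there are *killed*. The new walks $\mathsf P^-,\mathsf Q^-$ have the same edge distributions on $\mathcal R$, and no original node is visited more often than before. Step 1 gives $\Lambda(\mathsf P^-,\mathsf Q^-)\le8W$.

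Let $E_1$ be the event of being killed at a node with $q(z)\le p(z)$. Let $E_0$ be the event of being killed at any other node. Then
$$\mathsf P^-(E_0)+\mathsf Q^-(E_1)\le T.$$
Extend $F$ by setting it to $1$ on $E_1$ and to $0$ on $E_0$. On surviving paths, $\mathsf P^-\le\mathsf P$ and $\mathsf Q^-\le\mathsf Q$, and in each case the total deficit is the killing probability. Hence
$$\mathbb E_{\mathsf P}F\le\mathbb E_{\mathsf P^-}F+\mathsf P^-(E_0),\qquad \mathbb E_{\mathsf Q}F\ge\mathbb E_{\mathsf Q^-}F-\mathsf Q^-(E_1).\tag{7}$$
Therefore $\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F\le T+\gamma$, where $\gamma=\mathbb E_{\mathsf P^-}F-\mathbb E_{\mathsf Q^-}F$.

**Step 3: bounding $\gamma$.** For any constant $c$, Cauchy–Schwarz gives
$$\gamma^2\le8W\sum_\omega\big(\mathsf P^-(\omega)+\mathsf Q^-(\omega)\big)\big(F(\omega)-c\big)^2.$$
Taking $c=1/2$ gives $\gamma\le2\sqrt W$.

For the other bound, let $v=\mathbb E_{\mathsf P}F$. We may assume that $\mathbb E_{\mathsf Q}F$, $T$ and $8W$ are all at most $v$, since otherwise the bound is immediate. Then (7) gives $\mathbb E_{\mathsf Q^-}F\le2v$. Taking $c=0$ and using $F^2\le F$ gives $\gamma^2\le8W(4v+\gamma)$. It follows that
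$$\gamma\le8W+\sqrt{32Wv}\le(\sqrt8+\sqrt{32})\sqrt{Wv}\le9\sqrt{Wv}.\qquad\blacksquare$$

## C Proof of Theorem 2.1

**Construction.** Let $h_0=\lceil\log_AS\rceil$, and number states and actions from $0$. Episodes start in state $0$. In the first $h_0$ steps, action $a$ moves state $s$ to $As+a \bmod S$. Every state is then reachable at step $h_0+1$. We call the $SA$ triples at that step *arms*.

An arm leads to a state labeled $(j,b)\in[n]\times\{0,1\}$, where $2n\le S$ and $j$ is uniform. That state is absorbing and pays $b$ at each of the remaining $H'=H-h_0-1\ge H/2$ steps. All other rewards are zero.

The $m=SA/2\ge96$ arms at half of the states are *candidates*. Of the other arms, $m'$ are *decoys* and the rest are *plain*. Given $j$, the probability that $b=1$ is
$$\tfrac12+\epsilon\mathbf 1\{i=i^\star\}\ \text{ for candidate }i,\qquad \tfrac12+\tfrac\epsilon2+\zeta\sigma_{ij}\ \text{ for decoy }i,\qquad \tfrac12+\tfrac\epsilon2\ \text{ for a plain arm}.$$
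The index $i^\star$ and the signs $\sigma_{ij}\in\{\pm1\}$ are independent and uniform. Set
$$\epsilon=\frac1{12}\sqrt{\frac{mm'n}K}\le\frac14,\qquad \zeta=\epsilon\sqrt{6/m}\le\frac\epsilon4.$$
All success probabilities lie in $[1/2,3/4]$. The remaining parameters depend on the target.

- For $\theta=M$, take $m'=SA/2$ and $n=S/2$.
- For $\theta=Q^*$, take $m'=SA/2$ and $n=1$. Distinct models differ by at least $2\zeta\ge4/\sqrt K$ in some entry of $Q^*$, so rounding still distinguishes them.
- For $\theta=\pi^*$, take $m'=S/2$ and $n=1$, with one decoy at each non-candidate state. The decoy is optimal at its state exactly when its sign is positive, and the optimal path reveals $i^\star$.

In each case the target determines $M$, so the information gain equals $I_k^\pi(M;\tau)$. A policy amounts to a distribution over arms, and both regret and information are linear in that distribution. The likelihood factorizes, so $i^\star$ and the signs remain independent under the posterior.

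**IDS avoids the candidates.** Let $\mu_{ij}=\mathbb E_k\sigma_{ij}$, and let $U_k$ be the average of $\mu_{ij}^2$ over the $m'n$ signs. Suppose that no candidate has been played and that $U_k\le1/2$.

Bounding KL by $\chi^2$ shows that each candidate yields information at most $\frac{16}3\epsilon^2/m\le\zeta^2$. By Pinsker's inequality, decoy $i$ yields at least $\frac{2\zeta^2}n\sum_j(1-\mu_{ij}^2)$. Averaging over $i$, some decoy yields at least $\zeta^2$. Its mean success probability is at least $\frac12+\frac\epsilon4$, while each candidate's is $\frac12+\frac\epsilon m$.

Moving mass from a candidate to this decoy strictly lowers regret and does not lower information. The minimal ratio is finite, so every minimizer gives the candidates zero mass. By induction, no candidate is played while $U_k$ stays at most $1/2$. Each such episode has regret at least $H'\epsilon/4$.

**The signs are learned slowly.** Each $\mu_{ij}$ is a martingale, and an episode changes at most one of them. Given the decoy played and the observed $j$, the increment has second moment
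$$\frac{\mathrm{Cov}_k(\sigma_{ij},b)^2}{\mathrm{Var}_k(b)}\le\frac{16}3\zeta^2.$$
Thus $U_k$ is a nonnegative submartingale with $\mathbb EU_K\le6K\zeta^2/(m'n)=1/4$. By Doob's inequality, $\max_{k\le K}U_k\le1/2$ with probability at least $1/2$. Therefore
$$\mathfrak{BR}_K\ge\frac{KH'\epsilon}8\ge\frac{H\sqrt{mm'nK}}{192}.$$
The three values of $mm'n$ are $S^3A^2/8$, $S^2A^2/4$ and $S^2A/4$. Since $192\sqrt8<550$, the theorem follows. ∎

Surrogate IDS uses the numerator $(\Delta_k-1/K)^2$. In the second case, every arm has expected regret above $1/K$ until a candidate is played. The argument therefore applies unchanged whenever the surrogate determines $M$.

## D Proof of Proposition 3.1

Drop the indices $k$ and $\pi$ from $p$, $q$ and $e$. Let $d^M_\pi(x)$ be the probability that $\pi$ visits $x$ in $M$. Given $M$ and $\mathcal F_k$, the two trajectories are independent, and each draws its outcome at $x$ from $P^M(\cdot|x)$. This gives the exchange identity
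$$\mathbb P_k^\pi(\chi_x=y,\ Z_x\ne\perp)=\mathbb E_k\big[d^M_{\pi^*}(x)\,d^M_\pi(x)\,P^M(y|x)\big]=\mathbb P_k^\pi(\chi_x\ne\perp,\ Z_x=y).\tag{8}$$
Call this common value $w(x,y)$. Under the product of the marginal laws of $\tau^\star$ and $\tau$, the two events have probabilities $p(x,y)q(x)$ and $p(x)q(x,y)$. By (3),
$$e(x)=\sum_y\Big(\sqrt{p(x,y)q(x)}-\sqrt{p(x)q(x,y)}\Big)^2.\tag{9}$$
Adding and subtracting $\sqrt{w(x,y)}$ gives
$$e(x)\le2\sum_y\Big(\sqrt{w(x,y)}-\sqrt{p(x,y)q(x)}\Big)^2+2\sum_y\Big(\sqrt{w(x,y)}-\sqrt{p(x)q(x,y)}\Big)^2.$$

The events on the left of (8) are disjoint as $y$ varies and are determined by $(\chi_x,\tau)$. The same holds for the events on the right. By (6), each of the two sums is at most $I_k^\pi(\chi_x;\tau)$. This proves the first claim.

For fixed $h$, each family of events remains disjoint as $(s,a,y)$ varies, and is determined by $(\xi_h,\tau)$. Summing over $(s,a)$ before applying (6) proves the second claim. ∎

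## E Proof of Lemma 4.1

Drop indices as in Appendix D. Form a graph with a root, state nodes $(h,s)$ for $h\le H+1$, and triple nodes. The root leads to the nodes $(1,s)$. For $h\le H$, node $(h,s)$ leads to the triples $(h,s,a)$. Each triple has one edge for each outcome $(b,s')$, leading to $(h+1,s')$.

Let the walk $\mathsf P$ use $\rho$, $\bar\pi_k$ and $P_k^\star$. Let the walk $\mathsf Q$ use $\rho$, $\pi$ and $P_k^\pi$. The table $p$ satisfies
$$p(1,s)=\rho(s),\qquad p(h+1,s')=\sum_{s,a,b}p\big((h,s,a),(b,s')\big).$$
By induction on $h$, the walk $\mathsf P$ uses edge $(x,y)$ with probability $p(x,y)$. The table $q$ satisfies the same equations. Since $\pi$ is Markov, we also have $q(h,s,a)=q(h,s)\pi(a|h,s)$. Hence $\mathsf Q$ uses edge $(x,y)$ with probability $q(x,y)$.

Let $F$ be the sum of the rewards at the $B$ rewarding steps, divided by $B$. Its mean depends only on the edge probabilities, so
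$$\mathbb E_{\mathsf P}F=v_k/B,\qquad \Delta_k(\pi)=B\big(\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F\big).\tag{10}$$

Apply Lemma B.1 with $\mathcal R$ consisting of the root, the nonterminal state nodes, and the triples with $p(x)<\delta$. Write $\mathbb D_k(\pi)=D_1+D_2$, where $D_1$ collects the triples with $p(x)<\delta$.

The root contributes nothing to $T$. The state nodes contribute at most $T_0=\sum_{h,s}p(h,s)\mathrm{TV}(\bar\pi_k(\cdot|h,s),\pi(\cdot|h,s))$. Every triple satisfies
$$\min\{p(x),q(x)\}\,\mathrm{TV}(x)\le\sqrt{p(x)q(x)}\,\mathsf h(x)=\sqrt{e(x)}.\tag{11}$$
By Cauchy–Schwarz and $p(x)+\delta\le2\delta$, the triples in $\mathcal R$ contribute at most $\sqrt{8N\delta D_1}$.

When $p(x)\ge\delta$, we have $q(x)\mathsf h^2(x)\le2e(x)/(p(x)+\delta)$. Thus $W\le8D_2$. With $c^2=\min\{4,81v_k/B\}$, Lemma B.1 gives
$$\frac{\Delta_k(\pi)}B\le T_0+\sqrt{8N\delta D_1}+\sqrt{8c^2D_2}\le T_0+\sqrt{(8N\delta+8c^2)\,\mathbb D_k(\pi)}.$$
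Since $B^2(8N\delta+8c^2)=C_k$, this is the stated inequality. For $\pi=\bar\pi_k$ we have $T_0=0$, and Proposition 3.1 gives $\mathbb D_k\le g_k$. Hence $\Gamma_k(\bar\pi_k)\le C_k$. ∎

## F Proof of Lemma 4.2

Fix $x$, and let $\eta_k$ be the entropy of $\chi_x$ under $\mathbb P_k$. Then
$$i_k:=I_k^{\pi_k}(\chi_x;\tau_k)=\eta_k-\mathbb E_k\eta_{k+1}.$$
The demonstration is independent of the history given $M$. Therefore $\mathbb E\sum_ki_k=I(\chi_x;\mathcal F_{K+1})\le I(\chi_x;M)$, which proves the first bound.

For the second, put $L=\log(2S/\delta)\ge\log4>1$ and $p=p_k(x)$. Apart from $\perp$, the variable $\chi_x$ has $2S$ possible values. Hence
$$\eta_k\le p\log\frac{2S}p+(1-p)\log\frac1{1-p}\le pL+p\log\frac\delta p+p\le pL+\delta,$$
where the last step uses $\log t\le t-1$.

Let $u_k=\eta_k+\delta L$, so that $\delta L\le u_k\le(L+1)(p_k(x)+\delta)$. Then
$$\frac{i_k}{p_k(x)+\delta}\le(L+1)\,\mathbb E_k\Big[1-\frac{u_{k+1}}{u_k}\Big]\le(L+1)\,\mathbb E_k\log\frac{u_k}{u_{k+1}}.$$
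Taking expectations and telescoping gives
$$\mathbb E\sum_{k=1}^K\frac{i_k}{p_k(x)+\delta}\le(L+1)\log\frac{u_1}{\delta L}\le(L+1)\log\Big(2+\frac{p_1(x)}\delta\Big).$$
Sum over $x$ and apply Jensen's inequality with $\sum_xp_1(x)=H$. Finally, $L+1\le\log(6S/\delta)$. ∎

## G Proofs of Theorems 4.3 and 4.6 and the Corollaries

**Theorem 4.3.** Lemma 4.1 gives $\Gamma_k(\pi_k)\le40H^2$. Since $g_k\le\mathbb G_k$, Lemma 4.2 gives $\mathbb E\sum_kg_k(\pi_k)\le N\min\{\mathcal I,\ell\}$. Substitute these bounds into (4) and use $\sqrt{40}<7$. ∎

**Corollary 4.4.** Since $\bar v\le B$, this choice of $\delta$ is admissible. Because $\mathbb Ev_k=\bar v$, Lemma 4.1 gives $\mathbb E\Gamma_k(\pi_k)\le656B\bar v$. Both logarithms in Lemma 4.2 are at most $\log(6SNB/\bar v)$. Apply (4) and use $\sqrt{656}<26$. ∎

**Corollary 4.5.** With binary rewards, there are finitely many deterministic learners for $K$ episodes, and their mixtures form a compact simplex. Expected regret is bilinear in this mixture and in a finitely supported prior. The minimax theorem (Sion, 1958) therefore lets us exchange the minimum over mixtures with the supremum over priors. Theorem 4.3 bounds the resulting value. ∎

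**Theorem 4.6.** Use the walks of Appendix E with $\pi=\bar\pi_k$ and $B=H$, and put every nonterminal node in $\mathcal R$. By Lemma B.1, (10), (11) and Proposition 3.1,
$$\Delta_k(\bar\pi_k)^2\le H^2\Big(\sum_x\sqrt{e(x)}\Big)^2\le4H^2N\sum_hI_k^{\bar\pi_k}(\xi_h;\tau).$$
Since $J$ is independent of everything else, $I_k^\pi(\xi;\tau)=\frac1H\sum_hI_k^\pi(\xi_h;\tau)$ for every $\pi$. The minimal ratio in (1) is therefore at most $4H^3N=4SAH^4$.

Each $\xi_h$ takes at most $2S^2A$ values, so the expected total information gain is at most $\log(2S^2A)$. Apply (4) with this ratio and gain. ∎

## H Proof of Theorem 4.7

**Regret.** The policy $\tilde\pi_k$ uses fresh samples at every step, so it is Markov given $\mathcal F_k$. At $(h,s)$, its action is drawn from $\bar\pi_k(\cdot|h,s)$ unless all $t_k$ attempts fail. Failure has probability $(1-p_k(h,s))^{t_k}$.

Since $u(1-u)^t\le1/(\mathrm et)$ on $[0,1]$, Lemma 4.1 and the AM–GM inequality give
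$$\Delta_k(\tilde\pi_k)-\lambda\mathbb D_k(\tilde\pi_k)\le\frac{10H^2}\lambda+\frac{SH^2}{\mathrm e\,t_k}.$$
Problem (5) minimizes $\Delta_k-\lambda\mathbb D_k$ over $\Pi_k$. The same inequality therefore holds for $\pi_k$, up to the optimization error. Summing over $k$ and using Proposition 3.1 and Lemma 4.2,
$$\mathfrak{BR}_K\le\lambda N\ell+\frac{10H^2K}\lambda+\frac2{\mathrm e}\sqrt{SH^3K}+\frac12.$$
The first two terms sum to $\sqrt{40\,SAH^3K\ell}$. Since $A\ell\ge2\log12\,\log3>5$, the last two sum to at most $0.6\sqrt{SAH^3K\ell}$. Finally, $\sqrt{40}+0.6<7$.

**Computation, case 1.** Each of $p_k(x,y)$, $p_k(x)$, $q^\pi_k(x,y)$ and $q^\pi_k(x)$ is the probability of an event that can be simulated with one posterior sample. Suppose their empirical estimates are all accurate to within $\iota\le1$.

Then each summand of (9) changes by at most $6\sqrt\iota$. Each weight $1/(p_k(x)+\delta)$ is at most $N$ and changes by at most $N^2\iota$. The value $\mathbb E_kV_\pi^M$ is a sum of entries of $q_k^\pi$. Hence the objective in (5) changes by $O((1+\lambda)SN^3\sqrt\iota)$.

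The objective lies in $[0,(1+\lambda)H]$. It therefore suffices to make both $\iota$ and the failure probability inverse polynomial. By Hoeffding's inequality and a union bound, polynomially many simulations achieve this for the whole list.

**Computation, case 2.** The likelihood factorizes across steps, so the posterior is also independent across steps. The posterior predictive law of a trajectory is then its law in the MDP $\bar P_k$. In particular, $P_k^\pi(\cdot|x)=\bar P_k(\cdot|x)$ whenever $q_k^\pi(x)>0$.

Substituting into (3) shows that the objective in (5) is the value of $\pi$ in $\bar P_k$ with the stated bonus added to the rewards. Backward induction maximizes this value.

Estimate $p_k$ and $\bar P_k$ by sampling, to accuracy $\iota$. As in case 1, each bonus changes by $O(\lambda SN^2\sqrt\iota)$. By coupling the steps one at a time, the trajectory law of any policy changes by at most $HS\iota$ in total variation. Polynomially many samples therefore give the required expected error. ∎
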